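\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathsf{E}_\beta}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{Equilibria of self-attention: finiteness and nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Transformers, self-attention, gradient flows, Morse functions, Ax--Schanuel theorem}

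\begin{abstract}
We study the equilibria of self-attention on the sphere with positive definite weights. At every temperature there are finitely many up to symmetry. Outside explicitly described cases, they are nondegenerate for generic weights, however many tokens there are, and for identity weights at all but finitely many temperatures. We deduce exponential convergence from every initial condition in several regimes.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Outline}

Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{GLPR} model a Transformer as a system of $n$ particles, or \emph{tokens}, on the sphere $\Sph$. For symmetric weights the system is a gradient flow of an interaction energy $\E$, where $\beta$ is an inverse temperature. By \L{}ojasiewicz's theorem every trajectory converges to an equilibrium. That theorem needs no information about the equilibria: they may form continua, and they may be approached very slowly.

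Later work has mostly asked which equilibria are \emph{stable}. For identity weights and attractive dynamics, only the single cluster is \cite{MTG,CRMB,PRY}. For other weights, stability has been analyzed at one cluster and at two antipodal clusters \cite{Alt,KY}, and stationary measures of the mean-field equation are studied in \cite{KBKKR}. The remaining equilibria matter as well. Saddles organize the metastable phase of the attractive dynamics \cite{GKPR}. The repulsive dynamics minimize the Gaussian energy of points on a sphere, and energies of this kind have many local minima with no apparent structure \cite{BBCGKS}.

We ask: \emph{does self-attention have finitely many equilibria up to symmetry, and are they nondegenerate?} Both properties fail at $\beta=0$, and for large $n$ both fail if the exponential is replaced by any polynomial. The usual transversality argument does not give nondegeneracy for generic weights either. The tokens have $n(d-1)$ degrees of freedom, whereas the weights contribute only $d$ eigenvalues, and the identity model has the single parameter $\beta$.

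Our tool is Ax's theorem on the transcendence of the exponential \cite{Ax}. Wang \cite{Wang}, Am\'endola and Rodriguez \cite{AR}, and Okuno \cite{Oku} recently used it to show that Gaussian mixtures have finitely many modes. Our finiteness theorem carries their idea over to interacting particles. The main contribution here is nondegeneracy, which does not follow from finiteness: $e^{\beta x^2}+e^{-\beta x^2}$ has a single critical point, and it is degenerate for every $\beta$. Along a family of equilibria, we construct a derivation that moves the temperature while fixing both the tokens and the attention weights. This allows us to replace $\beta$ by $\sqrt{-1}$ in the Hessian, and the kernel can then be computed by hand. We know of no earlier nondegeneracy result for equilibria of $\E$ that are not explicitly known.

The text has three parts, and the longer proofs are in the appendix.

\subsubsection*{Part \ref{part:setting}: Setting}
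We write down the equilibrium equations and the Hessian (Section~\ref{sec:ips}), and put Ax's theorem in the form we need (Section~\ref{sec:der}).

\subsubsection*{Part \ref{part:eq}: Equilibria}
Theorem~\ref{thm:finite} gives finiteness for all $n$, $d$ and $\beta>0$. Theorem~\ref{thm:generic} shows that for almost every weight matrix, and for all $n$ at once, only one kind of degeneracy can survive: a repeated token whose attention output vanishes, in a configuration that does not span $\R^d$. Hence $\E$ is a Morse function when $d=2$ or $\beta\gtrsim\log n$. Theorem~\ref{thm:iso} treats identity weights at all but finitely many $\beta$. It covers every equilibrium on the circle and, in any dimension, every equilibrium that is centered or lies on no quadratic cone. Section~\ref{sec:rate} draws the consequences for the dynamics.

\subsubsection*{Part \ref{part:further}: Further questions}
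We state the cases that our proofs leave open.

\part{Setting}\label{part:setting}

\section{Interacting particle system}\label{sec:ips}

\subsection{The dynamics}
Throughout, $n,d\geq2$, $\beta>0$, and $V$ is a symmetric positive definite $d\times d$ matrix. We consider
\begin{equation}\label{eq:dyn}
\dot x_i=\pm\,\mathsf{P}^\perp_{x_i}\Bigg(\frac1{Z_i}\sum_{j=1}^n e^{\beta\langle Vx_i,x_j\rangle}Vx_j\Bigg),\qquad i\in[n],
\end{equation}
on $(\Sph)^n$, where $\mathsf{P}^\perp_xy=y-\langle x,y\rangle x$. Either $Z_i=\sum_je^{\beta\langle Vx_i,x_j\rangle}$ or $Z_i=n$; these are the normalizations (SA) and (USA) of \cite{GLPR}. The query and key matrices satisfy $Q^\top K=V$. The sign $+$ is \emph{attractive} and the sign $-$ is \emph{repulsive}. In each case \eqref{eq:dyn} is the gradient ascent or descent of
\[
\E(x_1,\dots,x_n)=\frac1{2\beta}\sum_{i,j=1}^ne^{\beta\langle Vx_i,x_j\rangle}
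\]
for an analytic metric \cite[Sections 3.3--3.4]{GLPR}. The equilibria are therefore the critical points of $\E$. The group $\mathrm{O}_V$ of orthogonal matrices commuting with $V$ preserves $\E$.

\begin{definition}
An equilibrium is \emph{nondegenerate} if the kernel of the Hessian of $\E$ there is the tangent space to its $\mathrm{O}_V$-orbit.
\end{definition}

When $V$ has simple eigenvalues, $\mathrm{O}_V$ is finite. Nondegeneracy then means that the Hessian is invertible, so that the equilibrium is hyperbolic.

\subsection{The equilibrium equations}
Choose an orthonormal basis in which $A:=(\beta V)^{-1}=\diag(a_1,\dots,a_d)$, and set $y_i=A^{-1/2}x_i$. Let $Y$ be the $n\times d$ matrix with rows $y_i^\top$, and let $Y_1,\dots,Y_d\in\R^n$ be its columns. The \emph{scores} and the \emph{attention weights} are
\[
G=YY^\top,\qquad W_{ij}=e^{G_{ij}}.
\]
By the Lagrange multiplier rule, equilibria are the solutions of
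\begin{equation}\label{eq:crit}
WY=\Lambda YA,\qquad \langle Ay_i,y_i\rangle=1\quad(i\in[n]),
\end{equation}
with $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$. Necessarily $\lambda_i=\sum_jW_{ij}G_{ij}$. Moreover $\lambda_i=0$ exactly when $\sum_jW_{ij}x_j=0$.

A \emph{cluster} is a maximal set of equal tokens. Let $\cC\subset\R^n$ be the space of vectors that are constant on each cluster. It contains the columns of $Y$ and is invariant under $\Lambda$. Since the Gaussian kernel is strictly positive definite, $W$ is positive semidefinite with kernel $\cC^\perp$.

\begin{lemma}\label{lem:basic}
Let $Y$ be an equilibrium. Any equilibrium with the same scores lies in its $\mathrm{O}_V$-orbit. If the $a_m$ are distinct, then $Y^\top WY$ is diagonal and the nonzero columns of $Y$ are linearly independent.
\end{lemma}

\begin{proof}
The scores determine $W$, $\Lambda$, $\cC$, and hence the operator $M=(W|_\cC)^{-1}\Lambda$ on $\cC$. By \eqref{eq:crit}, $f(M)G=\sum_mf(1/a_m)Y_mY_m^\top$ for every polynomial $f$. So $G$ determines $\sum_{m:\,a_m=a}Y_mY_m^\top$ for each $a$, which determines $Y$ up to an orthogonal map of each eigenspace of $A$.

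Both $Y^\top\Lambda Y$ and $Y^\top WY=(Y^\top\Lambda Y)A$ are symmetric, so they commute with $A$. If the $a_m$ are distinct, they are diagonal. Independence follows because $W$ is positive definite on $\cC$.
\end{proof}

\subsection{The Hessian}
Write $\langle M,N\rangle_W=\sum_{i,j}W_{ij}M_{ij}N_{ij}$. A tangent vector at $Y$ is a matrix $U$ whose rows satisfy $\langle u_i,Ay_i\rangle=0$. Differentiating the Lagrangian twice, we find that the Hessian of $\beta\E$ at an equilibrium is
\begin{equation}\label{eq:hess}
\Hs(U)=\tfrac12\big\|UY^\top+YU^\top\big\|_W^2+\tr(U^\top WU)-\tr(U^\top\Lambda UA).
\end{equation}
Suppose that $Y_1,\dots,Y_k$ are independent and the other columns vanish. This can be arranged by a rotation if $V=I_d$, and by reordering coordinates if the $a_m$ are distinct. Then $\Hs$ is the direct sum of the form \eqref{eq:hess} in dimension $k$, which we call the \emph{inner Hessian}, and of the \emph{outer forms}
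\begin{equation}\label{eq:outer}
U_m\mapsto U_m^\top(W-a_m\Lambda)U_m\quad\text{on }\R^n,\qquad m>k.
\end{equation}
We will use the following fact, valid over any field of characteristic zero. If $Y$ is $n\times k$ of rank $k$, then
\begin{equation}\label{eq:skew}
UY^\top+YU^\top=0\quad\Longrightarrow\quad U=YR\ \text{ with }R^\top=-R.
\end{equation}
Indeed, multiplying by a right inverse of $Y^\top$ gives $U=YR$, and then $Y(R+R^\top)Y^\top=0$.

\section{Branches and derivations}\label{sec:der}

\subsection{Analytic branches}
Call a set \emph{definable} if it is described by a first-order formula built from real constants, $+$, $\times$, $<$ and $\exp$. For fixed $n$ and $d$, all the sets of equilibria and parameters considered below are definable. By Wilkie's theorem \cite{Wil} and analytic cell decomposition \cite{DM,Dri}:
\begin{itemize}
\item A definable set with empty interior is Lebesgue null. If it lies in $\R$, it is finite.
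\item A definable family of nonempty sets, indexed by a set with nonempty interior, has an analytic selection on some open ball.
\item In a definable family of finite sets, the cardinalities are bounded.
\end{itemize}
A \emph{branch} is an analytic family $s\mapsto(A(s),Y(s))$ of solutions of \eqref{eq:crit}, in some dimension $k\geq1$, indexed by an open ball of $\R^p$. A property holds for \emph{generic} $s$ if it holds off the zero set of a nonzero analytic function.

\subsection{Breaking the chain rule}
Fix a branch, and let $\F$ be the field of fractions of the real-analytic functions on the ball. A \emph{derivation} is any $\R$-linear map $\delta:\F\to\F$ satisfying the Leibniz rule. Derivations act entrywise on matrices. They form an $\F$-vector space that is closed under commutators and contains the partial derivatives. They respect polynomial identities, but they need not satisfy $\delta e^u=e^u\delta u$. We measure the failure by setting
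\[
(\eta_\delta)_{ij}=\frac{\delta W_{ij}}{W_{ij}},\qquad\theta_\delta=\eta_\delta-\delta G.
\]
Let $L_0$ be the smallest real space of symmetric matrices that is spanned by rational matrices and contains all differences $G(s)-G(s')$. Let $L$ be its span over $\F$.

\begin{theorem}[{Ax, \cite[Theorem 3]{Ax}}]\label{thm:ax}
Let $\mathcal D$ be a set of derivations of a field of characteristic zero, with common kernel $C$. Suppose that $z_\nu\neq0$ and $\delta z_\nu=z_\nu\delta w_\nu$ for all $\delta\in\mathcal D$ and $\nu\in[r]$, and that $w_1,\dots,w_r$ are $\mathbb Q$-linearly independent modulo $C$. Then
\[
\operatorname{trdeg}_CC(w_1,\dots,w_r,z_1,\dots,z_r)\geq r+\operatorname{rank}(\delta w_\nu)_{\delta\in\mathcal D,\,\nu\in[r]}.
\]
\end{theorem}

\begin{lemma}\label{lem:ax}
For every derivation $\delta$, both $\delta G$ and $\eta_\delta$ lie in $L$. For every $N\in L$ there is a derivation with $\theta_\delta=N$ and $\delta s_1=\dots=\delta s_p=0$.
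\end{lemma}

\begin{proof}
Fix a point $s^0$ of the ball and a basis $N_1,\dots,N_r$ of $L_0$ made of integer matrices. Write $G=G(s^0)+\sum_\nu w_\nu N_\nu$. By minimality of $L_0$, the analytic functions $w_\nu$ are $\mathbb Q$-linearly independent modulo constants. Each $W_{ij}$ is a constant times a Laurent monomial in the $z_\nu=e^{w_\nu}$. Hence
\[
\delta G=\sum_\nu(\delta w_\nu)N_\nu,\qquad\eta_\delta=\sum_\nu\frac{\delta z_\nu}{z_\nu}N_\nu,
\]
which proves the first claim.

Let $t=\operatorname{trdeg}_\R\R(w,z)$. A derivation of $\F$ can be prescribed freely on a transcendence basis of $\R(w,z)$, and these values determine it on that subfield. So the vectors $(\delta w_\nu,\delta z_\nu/z_\nu)_\nu$ form a subspace of $\F^r\times\F^r$ of dimension $t$. Let $\kappa$ be the dimension of its intersection with the diagonal.

Apply Theorem~\ref{thm:ax} to the set of all derivations with $\theta_\delta=0$. This set contains the partial derivatives, so $C=\R$, and we obtain $t\geq r+\kappa$. Thus $\delta\mapsto\theta_\delta$ has rank $t-\kappa\geq r$ and is onto $L$. Finally, subtracting $\sum_j(\delta s_j)\partial_{s_j}$ from $\delta$ does not change $\theta_\delta$.
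\end{proof}

Evaluating at generic points shows that $\langle N,N\rangle_W\neq0$ for every nonzero matrix $N$ over $\F$. Orthogonal projections for this form therefore exist over $\F$. We write $P_L$ for the projection onto $L$.

The gradient structure enters through three identities.

\begin{lemma}\label{lem:id}
Set $c_m=Y_m^\top WY_m$. For every derivation $\delta$,
\begin{align}
\sum_{i,j}W_{ij}\,\delta G_{ij}&=-\sum_mc_m\frac{\delta a_m}{a_m},\label{eq:id1}\\
\sum_m\delta c_m&=\langle\eta_\delta,G\rangle_W-\sum_mc_m\frac{\delta a_m}{a_m}.\label{eq:id2}
\end{align}
Moreover, the following expression is symmetric in the derivations $\delta,\delta'$:
\begin{equation}\label{eq:B}
\mathsf B(\delta,\delta')=\langle\eta_\delta,\delta'G\rangle_W+\sum_m\delta c_m\,\frac{\delta'a_m}{a_m}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:crit}, the left side of \eqref{eq:id1} equals
\[
2\tr(\delta Y^\top WY)=2\sum_i\lambda_i\langle\delta y_i,Ay_i\rangle=-\sum_i\lambda_i\langle y_i,(\delta A)y_i\rangle,
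\]
and $Y_m^\top\Lambda Y_m=c_m/a_m$. This gives \eqref{eq:id1}. Applying $\delta$ to $\sum_mc_m=\sum_{i,j}W_{ij}G_{ij}$ then gives \eqref{eq:id2}. Let $\varphi(\delta)$ be the left side of \eqref{eq:id1} minus its right side. Expanding $0=\delta\varphi(\delta')-\delta'\varphi(\delta)-\varphi([\delta,\delta'])$ leaves $\mathsf B(\delta,\delta')-\mathsf B(\delta',\delta)$.
\end{proof}

\part{Equilibria}\label{part:eq}

\section{Finitely many equilibria for every $\beta$}

\begin{theorem}\label{thm:finite}
For every $\beta>0$ and every positive definite $V$, the equilibria of \eqref{eq:dyn} form finitely many $\mathrm{O}_V$-orbits. Their number is bounded in terms of $n$ and $d$ only.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic} it suffices to count score matrices. Suppose there are infinitely many. Then some entry of $G$ takes a whole interval of values, so there is a branch over an interval with $A$ constant and $G$ nonconstant.

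By \eqref{eq:id1}, $\sum W_{ij}\delta G_{ij}=0$ for every derivation. Taking $\delta=\partial_s$ shows that $\sum W_{ij}$ is constant, so also $\sum W_{ij}(\eta_\delta)_{ij}=0$ for every derivation. Subtracting and using Lemma~\ref{lem:ax}, we get $\sum W_{ij}(s)N_{ij}=0$ for all $s$ and all $N\in L_0$. With $N=G(s)-G(s')$ this yields
\[
\sum_{i,j}\Big(e^{G_{ij}(s)}-e^{G_{ij}(s')}\Big)\Big(G_{ij}(s)-G_{ij}(s')\Big)=0.
\]
Hence $G(s)=G(s')$, a contradiction. The uniform bound holds because the sets of score matrices form a definable family indexed by $A$.
\end{proof}

\begin{remark}[Polynomial kernels]
Replace the exponential in $\E$ by a polynomial of degree $t\geq1$, and take $V=I_2$. A regular $(t+1)$-gon then exerts no tangential force anywhere on the circle. Two such polygons, rotated independently, give a continuum of inequivalent equilibria. The case $t=1$ gives the dynamics at $\beta=0$.
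\end{remark}

\section{Nondegeneracy for generic weights}

Our main result is the following.

\begin{theorem}\label{thm:generic}
Fix $d\geq2$ and $\beta>0$. For Lebesgue almost every positive definite $V$, the following holds for all $n\geq2$. An equilibrium is degenerate if and only if its tokens do not span $\R^d$ and there are $i\neq i'$ with
\begin{equation}\label{eq:zero}
x_i=x_{i'}\qquad\text{and}\qquad\sum_{j=1}^ne^{\beta\langle Vx_i,x_j\rangle}x_j=0.
\end{equation}
Furthermore:
\begin{enumerate}
\item every equilibrium with negative semidefinite Hessian is nondegenerate;
\item if $d=2$, or if $\beta\lambda_{\min}(V)\geq\log n$, then $\E$ is a Morse function on $(\Sph)^n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:generic}. Its core also serves for identity weights, so we state it separately. We consider branches on which $Y$ is $n\times k$ of rank $k$, of two types.
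\begin{itemize}
\item \emph{Anisotropic}: the parameter is $s=(a_1,\dots,a_k)$, with distinct entries.
\item \emph{Isotropic}: the parameter is $s=\beta$, and $A=\beta^{-1}I_k$. To fix the rotations, we require that the first $k$ rows of $Y$ form an invertible lower triangular matrix.
\end{itemize}

\begin{proposition}\label{prop:key}
On a branch of either type, set $\Gamma=G-P_LG$.
\begin{enumerate}
\item There is a derivation $\delta_*$ such that
\begin{equation}\label{eq:star}
\delta_*A=-A,\qquad\delta_*W=0,\qquad\delta_*G=G-\Gamma,\qquad\delta_*\Gamma=0.
\end{equation}
\item If $\Gamma=0$, then for generic $s$ the kernel of the inner Hessian is
\[
\{YR\colon R^\top=-R,\ RA=AR\}.
\]
\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{app:key}. When $\Gamma=0$, the derivation $\delta_*$ rescales the scores without changing their exponentials, which no ordinary derivative can do. Two tasks then remain in each model: to show that $\Gamma=0$, and to handle the outer forms \eqref{eq:outer}.

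\section{The case $V=I_d$}

For identity weights, only the temperature can be varied.

\begin{theorem}\label{thm:iso}
Let $V=I_d$ and fix $n,d\geq2$. For all but finitely many $\beta>0$, every equilibrium satisfying one of the following conditions is nondegenerate:
\begin{enumerate}
\item[(a)] no nonzero quadratic form on $\R^d$ vanishes at all the tokens;
\item[(b)] $x_1+\dots+x_n=0$;
\item[(c)] the tokens lie on a line through the origin.
\end{enumerate}
When $d=2$, every equilibrium satisfies one of these conditions.
\end{theorem}

The proof is in Appendix~\ref{app:iso}. Condition (a) requires $n\geq d(d+1)/2$ and is suited to configurations without structure. Condition (b) places no restriction on $n$ or $d$. It includes spherical designs, and all configurations whose symmetry group fixes no nonzero vector.

\begin{remark}[Exceptional temperatures]
Some values of $\beta$ must be excluded. Two antipodal clusters of sizes $m_+>m_-\geq2$ form an equilibrium that is degenerate exactly when $e^{2\beta}=m_+/m_-$; see Step 1 of Appendix~\ref{app:iso}.
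\end{remark}

The theorem applies to the optimal configurations that govern the repulsive case \cite[Section 9.1]{GLPR}, although these are unknown for most $n$.

\begin{corollary}
Let $V=I_d$. For every $\beta>0$ outside a countable set and every $n\geq n_0(d,\beta)$, all global minimizers of $\E$ are nondegenerate.
\end{corollary}

\begin{proof}
The energy is weakly continuous on probability measures, and the uniform measure $\sigma_d$ is its only minimizer \cite[Proposition 3.4]{GLPR}. So the empirical measures of $n$-point minimizers converge to $\sigma_d$. If (a) failed for infinitely many $n$, a limit of normalized quadratic forms would give $q\neq0$ with $\int q^2\,\mathrm d\sigma_d=0$, which is impossible. Now discard the exceptional temperatures of Theorem~\ref{thm:iso} for every $n$.
\end{proof}

\section{Convergence at an exponential rate}\label{sec:rate}

The rate in \cite[Lemma 6.4]{GLPR} concerns attractive dynamics started in an open hemisphere. Nondegeneracy gives rates without either restriction.

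\begin{corollary}\label{cor:rate}
The following statements hold for both normalizations in \eqref{eq:dyn}.
\begin{enumerate}
\item Let $d=2$, $V=I_2$, and fix $n$. For all but finitely many $\beta$, every attractive or repulsive trajectory converges exponentially fast to an equilibrium.
\item Let $V$ be as in Theorem~\ref{thm:generic}, with $d=2$ or $\beta\lambda_{\min}(V)\geq\log n$. Then the same conclusion holds for \eqref{eq:dyn}, and for every vector field on $(\Sph)^n$ sufficiently $C^1$-close to it.
\item Let $V$ be as in Theorem~\ref{thm:generic}. For every $n$, almost every attractive trajectory converges exponentially fast.
\end{enumerate}
\end{corollary}

The perturbations in (2) need not be gradient fields. They include slightly nonsymmetric weights, small additional heads, and small $C^1$ feed-forward layers.

\begin{proof}
Every trajectory $X(t)$ of \eqref{eq:dyn} converges to an equilibrium $X^*$ by \L{}ojasiewicz's theorem. Suppose that $X^*$ is nondegenerate, and let $h=|\E-\E(X^*)|$. Near $X^*$, the norm $\|\nabla\E\|$ is at least a constant times the distance to the orbit of $X^*$, and $h$ is at most a constant times the square of that distance. Thus $\|\nabla\E\|^2\geq ch$. For large $t$ it follows that $\dot h\leq-ch$ and $\|\dot X\|\leq-C\frac{\mathrm d}{\mathrm dt}\sqrt h$. Hence $\|X(t)-X^*\|\leq C\sqrt{h(X(t))}$ decays exponentially.

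This proves (1) and the unperturbed part of (2). It also proves (3), since almost every attractive trajectory has a limit with negative semidefinite Hessian \cite[Lemma A.1]{GLPR}.

In (2), let $F$ be the field \eqref{eq:dyn} and let $\tilde F$ be $C^1$-close to it. The zeros of $F$ are finitely many and nondegenerate, so each has a zero of $\tilde F$ nearby. After conjugating by a diffeomorphism $C^2$-close to the identity, we may assume that $\tilde F$ vanishes wherever $F$ does. Since $\|F\|$ is comparable to the distance to its zeros, $\|\tilde F-F\|\leq\frac12\|F\|$ everywhere. Along the flow of $\tilde F$ we then have $\pm\frac{\mathrm d}{\mathrm dt}\E\geq\frac12\|\nabla\E\|^2$ and $\|\dot X\|\leq\frac32\|\nabla\E\|$. Each trajectory converges to a critical point by LaSalle's principle, and the estimate above applies.
\end{proof}

\part{Further questions}\label{part:further}

\section{The remaining degeneracies}

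For $d\geq3$ our results stop short of a complete answer in two places. First, Theorem~\ref{thm:generic} reduces degeneracy to the scalar condition $\lambda_i=0$ on a repeated token. When $n$ is large, we have not excluded that this condition persists along a branch.

\begin{problem}
For almost every positive definite $V$, is $\E$ a Morse function for every $n$?
\end{problem}

Second, Theorem~\ref{thm:iso} leaves out the equilibria that lie on a quadratic cone and are neither centered nor collinear.

\begin{problem}
Let $V=I_d$ with $d\geq3$, and fix $n$. Are all equilibria nondegenerate for all but finitely many $\beta$?
\end{problem}

\section{General matrices}

Lemma~\ref{lem:id} relies on the gradient structure, and Corollary~\ref{cor:rate} reaches only small perturbations of it.

\begin{problem}
For almost every triple $(Q,K,V)$, with no symmetry imposed, are the equilibria finite in number for every $n$?
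\end{problem}

\appendix
\part*{Appendix}

\section{Proof of Proposition \ref{prop:key}}\label{app:key}

\subsubsection*{Step 1. Construction of $\delta_*$}
The ordinary derivative $-\sum_ma_m\partial_{a_m}$, or $\beta\partial_\beta$ in the isotropic case, sends $A$ to $-A$ and has $\theta=0$. Add to it the derivation given by Lemma~\ref{lem:ax} for $N=\Gamma-G\in L$, and call the sum $\delta_*$. With $\eta_*=\eta_{\delta_*}$, we have
\[
\delta_*A=-A,\qquad\delta_*G=\eta_*+G-\Gamma.
\]
Let $\delta$ be any derivation with $\delta A=0$. By \eqref{eq:id2}, and because $\Gamma$ is orthogonal to $\eta_\delta\in L$,
\[
\mathsf B(\delta,\delta_*)=\langle\eta_\delta,\eta_*+G-\Gamma\rangle_W-\langle\eta_\delta,G\rangle_W=\langle\eta_\delta,\eta_*\rangle_W.
\]
On the other hand, $\mathsf B(\delta_*,\delta)=\langle\eta_*,\eta_\delta-\theta_\delta\rangle_W$. The symmetry of $\mathsf B$ gives $\langle\eta_*,\theta_\delta\rangle_W=0$. By Lemma~\ref{lem:ax} we may choose $\theta_\delta=\eta_*$, so $\eta_*=0$. This proves the first three identities in \eqref{eq:star}.

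Since $G-G(s^0)\in L$, we have $\Gamma=G(s^0)-P_LG(s^0)$. Computing the projection in a constant basis of $L$ shows that the entries of $\Gamma$ are rational functions of $W$ with real coefficients. Hence $\delta_*\Gamma=0$.

\subsubsection*{Step 2. If $\Gamma=0$, then $\delta_*Y=Y/2$}
For any $k\times k$ matrix $R$, \eqref{eq:crit} gives
\begin{equation}\label{eq:comm}
WYR-\Lambda YRA=\Lambda Y(AR-RA).
\end{equation}
The matrix $Y^\top\Lambda Y=Y^\top WYA^{-1}$ is invertible, so \eqref{eq:comm} vanishes only if $RA=AR$.

Assume that $\Gamma=0$. Then $\delta_*G=G$, and $\delta_*\Lambda=\Lambda$ by the formula for $\lambda_i$. By \eqref{eq:skew}, $\delta_*Y-Y/2=YR$ with $R$ skew-symmetric. On an isotropic branch, the first $k$ rows show that $R$ is lower triangular, so $R=0$. On an anisotropic branch, applying $\delta_*$ to $WY=\Lambda YA$ gives $WYR=\Lambda YRA$. So $R$ commutes with $A$ and is diagonal, and again $R=0$.

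\subsubsection*{Step 3. The temperature becomes an indeterminate}
Let $b=1/a_1$ and $\F_*=\ker\delta_*$, a subfield of $\F$. Since $\delta_*b=b\neq0$, the element $b$ is transcendental over $\F_*$. Indeed, a minimal polynomial $f$ would satisfy $f'(b)\,\delta_*b=0$.

The matrices $W$, $Y/\sqrt b$, $bA$ and $\Lambda/b$ have entries in $\F_*$. The tangent space $\{U\colon\langle u_i,Ay_i\rangle=0\}$ therefore has a basis with entries in $\F_*$. In this basis the inner Hessian is $\Hs=b\,\Hs_1+\Hs_0$, where
\[
\Hs_1(U)=\frac1{2b}\big\|UY^\top+YU^\top\big\|_W^2,\qquad\Hs_0(U)=\tr(U^\top WU)-\tr(U^\top\Lambda UA)
\]
are represented by symmetric matrices over $\F_*$. Any minor of $t\,\Hs_1+\Hs_0$ that vanishes at $t=b$ is thus the zero polynomial in $t$. Taking $t=\mathrm i=\sqrt{-1}$, we obtain for generic $s$
\begin{equation}\label{eq:corank}
\dim_\R\ker\Hs(s)\leq\dim_{\mathbb C}\ker\big(\mathrm i\,\Hs_1(s)+\Hs_0(s)\big).
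\end{equation}

\subsubsection*{Step 4. The kernel at imaginary temperature}
Fix such an $s$. If $(\mathrm i\Hs_1+\Hs_0)v=0$, then pairing with $\bar v$ and taking imaginary parts gives $\bar v^\top\Hs_1v=0$. As $\Hs_1$ is positive semidefinite, $\Hs_1v=0$, and then $\Hs_0v=0$. So the right side of \eqref{eq:corank} is the real dimension of $\ker\Hs_1\cap\ker\Hs_0$.

Let $U$ belong to this intersection. By \eqref{eq:skew}, $U=YR$ with $R$ skew-symmetric. Since $U\in\ker\Hs_0$, the matrix $WU-\Lambda UA$ is orthogonal to all tangent vectors. By \eqref{eq:comm} this reads
\[
\Lambda Y(AR-RA)=DYA
\]
for a diagonal matrix $D$. Pairing row $i$ with $y_i$ gives
\[
D_{ii}=\lambda_i\,y_i^\top(AR-RA)y_i=-2\lambda_i\langle u_i,Ay_i\rangle=0.
\]
Hence $RA=AR$. So $\dim\ker\Hs(s)$ is at most the dimension of the space $\{YR\colon R^\top=-R,\ RA=AR\}$. That space lies in $\ker\Hs(s)$ by symmetry, and the two coincide. \qed

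\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

\subsubsection*{Step 1. $\Gamma=0$ on every anisotropic branch}
Let $\delta=a_m\partial_{a_m}$. By \eqref{eq:star}, $\mathsf B(\delta_*,\delta)=\delta_*c_m$. By \eqref{eq:id2} and $\Gamma\perp L$,
\[
\mathsf B(\delta,\delta_*)=\langle\eta_\delta,G-\Gamma\rangle_W-\big(\langle\eta_\delta,G\rangle_W-c_m\big)=c_m.
\]
So $\delta_*c_m=c_m$ for every $m$. By Lemma~\ref{lem:basic}, $Y^\top WY=\diag(c_1,\dots,c_k)$, and therefore
\[
\tr(WGWG)=\sum_mc_m^2.
\]
Applying $\delta_*$ gives $\tr\big(WGW(G-\Gamma)\big)=\sum_mc_m^2$, that is, $\tr(WGW\Gamma)=0$. Applying $\delta_*$ once more gives $\tr\big(W(G-\Gamma)W\Gamma\big)=0$. Hence $\tr(W\Gamma W\Gamma)=0$, so $W^{1/2}\Gamma W^{1/2}=0$ for generic $s$.

For generic $s$, two tokens coincide only if they coincide on the whole branch. In that case the corresponding rows of $\Gamma=G-\delta_*G$ agree. Thus the symmetric matrix $\Gamma$ has range in $\cC$, where $W$ is invertible. We conclude that $\Gamma=0$.

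\subsubsection*{Step 2. The inner Hessian}
Fix $n$ and $k$. Consider the set of $(a_1,\dots,a_k)\in(0,\infty)^k$ with distinct entries for which some solution of \eqref{eq:crit} spanning $\R^k$ has a singular Hessian. If this definable set had nonempty interior, there would be an anisotropic branch of such solutions. This contradicts Step 1 and Proposition~\ref{prop:key}, because no nonzero skew-symmetric matrix commutes with $A$. So the set is null.

By Lemma~\ref{lem:basic}, when the $a_m$ are distinct every equilibrium spans a coordinate subspace. Applying the above to each subset of coordinates, we find that for almost every $(a_1,\dots,a_d)$ all inner Hessians are invertible.

\subsubsection*{Step 3. The outer forms}
Fix a nonempty $I\subsetneq[d]$, an index $m\notin I$, and distinct values $(a_l)_{l\in I}$. The equilibria spanning $\R^I$ do not depend on $a_m$. There are finitely many of them, by Theorem~\ref{thm:finite} (or trivially if $|I|=1$). For each one, $W-a_m\Lambda$ preserves $\cC$ and $\cC^\perp$.

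On $\cC$, its determinant is a polynomial in $a_m$ that is positive at $0$, so it has finitely many roots. By Fubini's theorem, these roots are avoided for almost every $(a_1,\dots,a_d)$. On $\cC^\perp$ the operator equals $-a_m\Lambda$. It is singular there exactly when $\lambda_i=0$ on a cluster of at least two tokens, which is \eqref{eq:zero}.

Take the union of the null sets above over all $n$. The matrices $V$ whose spectra lie in a given null set form a null set, so the characterization of degenerate equilibria follows.

\subsubsection*{Step 4. Excluding $\lambda_i=0$}
If $U$ has a single nonzero row $u_i$, then \eqref{eq:hess} gives $\Hs(U)\geq W_{ii}\|u_i\|^2-\lambda_i\langle Au_i,u_i\rangle$. A negative semidefinite Hessian therefore forces $\lambda_i>0$ for all $i$, which proves (1).

Let $v=\beta\lambda_{\min}(V)$, so that $G_{ii}\geq v$. Since $te^t\geq-1/e$, a repeated token satisfies
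\[
\lambda_i=\sum_jG_{ij}e^{G_{ij}}\geq2ve^v-\frac{n-2}e,
\]
which is positive if $v\geq\log n$.

If $d=2$, an equilibrium that does not span has its tokens at the two poles of a coordinate axis $l$, with multiplicities $m_+,m_-\geq0$. Then $a_l\lambda_i=m_\pm e^{1/a_l}-m_\mp e^{-1/a_l}$, and this is nonzero outside a countable set of values of $a_l$. This proves (2). \qed

\section{Proof of Theorem \ref{thm:iso}}\label{app:iso}

Let $X=Y/\sqrt\beta$ be the $n\times k$ matrix of tokens, written in their span. Set $\rho=XX^\top$, and let $\Pi=I_n-X(X^\top X)^{-1}X^\top$. We write $\circ$ for the entrywise product and $J$ for the all-ones matrix. For a symmetric matrix $M$, put
\[
\Omega(M)=M-\diag\big((M\rho)_{11},\dots,(M\rho)_{nn}\big).
\]
Each outer form \eqref{eq:outer} has matrix $\Omega(W)$. Its kernel contains the columns of $X$, which correspond to rotations out of the span. An equilibrium is therefore nondegenerate if the kernel of its inner Hessian consists of rotations and either $k=d$ or $\dim\ker\Omega(W)=k$.

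\subsubsection*{Step 1. Case (c), and the circle}
Suppose $m_+$ tokens sit at $x$ and $m_-$ at $-x$. On vectors supported on one cluster and summing to zero, $\Omega(W)$ acts as the scalar $-(m_\pm e^\beta-m_\mp e^{-\beta})$. If only one cluster is present, $\cC$ is spanned by $X$. If both are present, $\cC$ is spanned by $X$ and the all-ones vector, whose image has entries $2m_\mp e^{-\beta}\neq0$. So the equilibrium is degenerate exactly when the smaller cluster has at least two tokens and $e^{2\beta}$ is the ratio of the larger size to the smaller. This proves case (c).

Now let $d=2$, and suppose that (a) and (c) fail. Then the tokens occupy exactly two lines. Write them as $\pm x$ and $\pm x'$, with multiplicities $m_\pm$ and $m'_\pm$, where $m_+>0$. Let $\gamma=\langle x,x'\rangle$. Equilibrium at $x$ reads $m'_+e^{\beta\gamma}=m'_-e^{-\beta\gamma}$, so $m'_\pm>0$. Equilibrium at $x'$ then gives $m_->0$. Equilibrium at $-x$ reads $m'_+e^{-\beta\gamma}=m'_-e^{\beta\gamma}$. Hence $\gamma=0$ and $m'_+=m'_-$, and likewise $m_+=m_-$. So (b) holds.

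\subsubsection*{Step 2. Reduction to a branch, and case (a)}
Suppose that degenerate equilibria satisfying (a), or (b), exist for infinitely many $\beta$. Then they exist on an interval, on which we may assume that the rank $k$ is constant. After relabeling, rotating and shrinking the interval, we obtain an isotropic branch of such equilibria. We will show that its generic member is nondegenerate, which is a contradiction.

Let $\partial=\beta\delta_*$. Since $\delta_*\beta=\beta$ and $\rho=G/\beta$, \eqref{eq:star} gives
\begin{equation}\label{eq:line}
\partial\rho=-\Gamma,\qquad\partial^2\rho=0.
\end{equation}
Thus $0=\Pi(\partial^2\rho)\Pi=2(\Pi\,\partial X)(\Pi\,\partial X)^\top$, so $\Pi\,\partial X=0$. It follows that $\Gamma=XSX^\top$ for a symmetric $k\times k$ matrix $S$ over $\F$. The diagonal of $\rho$ is constant, so $\langle Sx_i,x_i\rangle=\Gamma_{ii}=0$ for all $i$.

In case (a) we have $k=d$, since otherwise the square of a linear form would vanish at all tokens. Condition (a) then gives $S=0$. So $\Gamma=0$, and Proposition~\ref{prop:key} finishes this case.

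\subsubsection*{Step 3. A derivation that fixes the tokens}
Let
\[
\cT=\{UX^\top+XU^\top\colon\langle u_i,x_i\rangle=0\text{ for all }i\},
\]
a space of symmetric matrices over $\F$, and let $\cT^\perp$ be its orthogonal complement among symmetric matrices for $\langle\cdot,\cdot\rangle_W$. By \eqref{eq:line}, $\Gamma\in\cT$. Also $\delta'G\in\cT\cap L$ whenever $\delta'\beta=0$.

Call a symmetric matrix $M$ a \emph{stress} if $\sum M_{ij}N_{ij}=0$ for all $N\in\cT$. Equivalently, $MX=DX$ for a diagonal matrix $D$, or again $\Omega(M)X=0$. Thus $W$ is a stress, and $N\in\cT^\perp$ exactly when $W\circ N$ is a stress.

Given $N\in\cT^\perp$, choose $\delta$ with $\delta\beta=0$ and $\theta_\delta=P_LN$. For any $\delta'$ with $\delta'\beta=0$, the symmetry of $\mathsf B$ gives
\[
\langle\theta_{\delta'},\delta G\rangle_W=\langle\theta_\delta,\delta'G\rangle_W=\langle N,\delta'G\rangle_W=0.
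\]
By Lemma~\ref{lem:ax}, $\delta G=0$. Then $\delta X=0$ by \eqref{eq:skew} and the triangular normalization. Applying $\delta$ to \eqref{eq:crit} shows that $\delta W=W\circ P_LN$ is a stress.

So $P_L$ preserves $\cT^\perp$. Being self-adjoint, it commutes with the projection $P_{\cT^\perp}$. Consequently
\[
P_{\cT^\perp}\rho=\beta^{-1}P_{\cT^\perp}(G-\Gamma)\in L.
\]
Taking this matrix for $N$, we obtain a derivation with
\begin{equation}\label{eq:flow}
\delta X=0,\qquad\delta W=W\circ P_{\cT^\perp}\rho=:\xi(X,W).
\end{equation}

\subsubsection*{Step 4. Integrating the derivation}
Choose a basis of $\cT$ whose entries are polynomials in $X$. Fix a generic $\beta_0$ at which it specializes to a basis of the corresponding real space $\cT_0$, and write $X_0=X(\beta_0)$ and $\rho_0=\rho(\beta_0)$. In this basis $\xi$ is a rational function whose denominator is a Gram determinant. That determinant is nonzero at $(X_0,M)$ whenever $M$ has positive entries.

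We construct an integral curve of $\xi(X_0,\cdot)$ by the convex minimization familiar from log-linear models \cite{Bir}. For $\tau\in\R$, minimize
\[
N\mapsto\sum_{i,j}\exp\big(\tau(\rho_0)_{ij}+N_{ij}\big)\qquad\text{over }\cT_0.
\]
This function is strictly convex. It is also coercive: $W(\beta_0)$ is a stress with positive entries, so every nonzero $N\in\cT_0$ has a positive entry. The minimizer $N_\tau$ is therefore unique, and it is analytic in $\tau$ by the implicit function theorem. It is characterized by the property that the entrywise exponential $M_\tau$ of $\tau\rho_0+N_\tau$ is a stress of $X_0$. In particular $M_{\beta_0}=W(\beta_0)$. Differentiating the stress condition gives $\frac{\mathrm d}{\mathrm d\tau}M_\tau=\xi(X_0,M_\tau)$.

Let $f$ be a real polynomial with $f(X,W)=0$ on the branch. Applying the derivation \eqref{eq:flow} repeatedly shows that all iterated Lie derivatives of $f$ along $\xi$ vanish on the branch. Hence all derivatives of $\tau\mapsto f(X_0,M_\tau)$ vanish at $\beta_0$. By analyticity,
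\begin{equation}\label{eq:persist}
f(X,W)=0\text{ on the branch}\quad\Longrightarrow\quad f(X_0,M_\tau)=0\text{ for all }\tau\in\R.
\end{equation}

\subsubsection*{Step 5. Case (b)}
Here $JX_0=0$, so $J$ is a stress and $M_0=J$.

Let $\ell$ be a symmetric integer matrix orthogonal to $L_0$ for the Frobenius product. Then $\prod W_{ij}^{\ell_{ij}}=\exp\big(\sum\ell_{ij}G_{ij}\big)$ is constant on the branch. Clear denominators and apply \eqref{eq:persist} at $\tau=0$. The constant is then $1$, so $\sum\ell_{ij}G_{ij}=0$. Such matrices $\ell$ span the orthogonal complement of $L_0$, whence $G\in L$ and $\Gamma=0$. Proposition~\ref{prop:key} now handles the inner Hessian.

It remains to show that $\dim\ker\Omega(W)=k$ for generic $\beta$. Otherwise all minors of order $n-k$ of $\Omega(W)$ vanish on the branch. By \eqref{eq:persist}, $\Omega(M_\tau)$ then has rank less than $n-k$ for every $\tau$. We show that this fails for small negative $\tau$. From here on, $\Pi$ and $\Omega$ refer to $X_0$.

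The derivative $N$ of $M_\tau$ at $\tau=0$ is the Frobenius projection of $\rho_0$ onto the space of stresses. That space contains all diagonal matrices and all symmetric matrices of the form $\Pi M\Pi$. Hence $N_{ii}=1$ and $\Pi N\Pi=\Pi\rho_0\Pi=0$. Write $N=D+\Omega(N)$ with $D$ diagonal. Since $\Omega(N)=\Pi\,\Omega(N)\,\Pi$, we get
\[
\Omega(N)=-\Pi D\Pi,\qquad D_{ii}=1+\sum_j\Pi_{ij}^2D_{jj}.
\]
We have $\sum_j\Pi_{ij}^2=\Pi_{ii}<1$, because $x_i\neq0$. The Neumann series for this linear system therefore converges and gives $D_{ii}\geq1$. For small $\tau<0$, the matrix
\[
\Omega(M_\tau)=J+|\tau|\,\Pi D\Pi+O(\tau^2)
\]
is thus positive definite on the range of $\Pi$, which has dimension $n-k$. This is the required contradiction. \qed

\end{document}
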